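\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ex}{\operatorname{ex}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Simultaneous Approximation for Committees and\\ Multiple Facilities with Balanced Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ clients (or voters) in a metric space, for whom $k$ facilities (or representatives) must be chosen. For $k=1$, some outcome is known to be within a constant factor of optimum for every $l$-centrum objective at once, including the total and the maximum distance. For $k\ge2$ and unrestricted loads, no constant is possible. We show that simultaneous approximation is possible for every $k$, without extra facilities, once the facilities must serve similar numbers of clients.

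First, suppose that each facility serves exactly $n/k$ clients, as in Monroe's rule, and that facilities may share a location. Then there is one committee which is a $14$-approximation for all $l$-centrum objectives, each evaluated with its own best assignment of clients. Second, suppose that the locations must be distinct and a single assignment must be fixed, but loads may deviate from the integer $n/k$ by an integer $\varepsilon n/k$, where $0\le\varepsilon<1$. Measured against exactly balanced solutions, the best simultaneous ratio for all monotone symmetric norms is then $\Theta(\sqrt{\min\{k,1/\varepsilon\}})$, and ratio $O(\min\{k,1/\varepsilon\})$ can be reached in polynomial time. Third, measured against solutions with loads in any range $[L,U]$, there is a simultaneous $O((U/L)^3/\varepsilon^2)$-approximation for all these norms with loads in $[(1-\varepsilon)L-2,(1+\varepsilon)U+2]$.
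\end{abstract}

\section{Introduction}

A town that is placing a school may care about the average trip, the longest trip, or the trips of the worst-off tenth of its pupils, and its residents are unlikely to agree on which matters most. Voters electing a representative in an ideological space face the same disagreement. These measures are all \emph{$l$-centrum} objectives: each adds up the $l$ largest client costs. Han, Jerrett and Anshelevich \cite{HJA} asked how much is lost by refusing to choose among them. For one facility, little is lost. Any two centrum objectives can be approximated together within $1+\sqrt2$, and all of them within $3$ \cite{HJA,GHK,GHS}.

Most towns need several schools, however, and most elected bodies have several members. The study in \cite{HJA} is confined to one facility because no constant factor is possible for two \cite{AS,GM}. To see why, place two crowds of about $n/2$ clients at distance $1$ from each other, and one more client at distance $\sqrt n$ from both. Minimizing the total distance calls for a facility in each crowd. Minimizing the maximum distance calls for a facility at the lone client. Either choice loses a factor $\Omega(\sqrt n)$ in the other objective.

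This example relies on a facility that serves one person, which many applications forbid. Schools have target enrollments, districts must have nearly equal populations, and in Monroe's model of proportional representation \cite{Monroe} each of the $k$ winners represents $n/k$ voters. What happens to simultaneous approximation when loads must be balanced? For $k=1$ the requirement is vacuous, and we recover the setting of \cite{HJA}. For larger $k$ it creates a new difficulty, since moving one client can force a chain of moves through all $k$ facilities. We show that guarantees independent of $n$ and $k$ exist nevertheless.

\subsection{Our Contributions}

In our first two results, $s=n/k$ is an integer, and we compare against \emph{balanced} solutions, in which every facility serves exactly $s$ clients.

We first score a committee as Monroe's rule does, by its best balanced assignment for the objective at hand. When facilities may share a location, we prove that \emph{one committee is a $14$-approximation for every $l$-centrum objective}, for every $k$ and in every metric space (Theorem \ref{thm:committee}). In particular, the utilitarian and egalitarian Monroe objectives are compatible. When every voter is also a candidate, the members can be made distinct, with factor $42$.

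We then ask for more: distinct locations from an arbitrary candidate set, and one assignment that serves all monotone symmetric norms. This has a price, which we determine up to a constant. If our loads may differ from $s$ by an integer $\Delta$ with $0\le\Delta<s$, the best simultaneous ratio is
\[
\Theta\Big(\sqrt{\min\{k,\ s/\Delta\}}\Big)
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}). Exact balance thus costs $\Theta(\sqrt k)$, while any fixed percentage of tolerance gives a constant. The lower bound needs only the sum and the maximum, and either of the two added demands is enough to cause it. The upper bounds so far are existence results. We also give a polynomial-time algorithm with ratio $O(\min\{k,s/\Delta\})$.

Finally, we drop the assumption that the competing solutions are exactly balanced. Against all solutions with loads in $[L,U]$, some solution with loads in $[(1-\varepsilon)L-2,(1+\varepsilon)U+2]$ is an $O((U/L)^3/\varepsilon^2)$-approximation for all monotone symmetric norms (Theorem \ref{thm:window}). Polynomial dependence on both $U/L$ and $1/\varepsilon$ is necessary, although our exponents here do not match our lower bounds.

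\subsection{Related Work}

For one facility, Kumar and Kleinberg \cite{KK} obtained a simultaneous $4$-approximation, and the factor $3$ follows from \cite{GHK,GHS}. Han, Jerrett and Anshelevich \cite{HJA} gave finer bounds in terms of the number of objectives. Han and Anshelevich \cite{HA} obtained constant factors for $k$ facilities when each client pays its total or its largest distance to \emph{all} of them. As they point out, their approach does not apply when a client uses only its closest facility.

When each client uses one facility and loads are unrestricted, there are three known responses to the example above. One can open $O(k\log n)$ facilities \cite{KK,GM,GGKT}, return a portfolio of solutions \cite{GMS}, or approximate the best simultaneous factor of the given instance, however large it is \cite{CS}. We return one outcome with exactly $k$ facilities, and instead restrict the solutions it is compared with.

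Load constraints have mostly been studied one objective at a time. Examples are the sum and minimax versions of Monroe's rule \cite{Monroe,BSU}, capacitated $k$-median with $1+\varepsilon$ overload \cite{BRU}, and capacitated center problems \cite{CHK,CK,DHHL}. We know of no earlier published simultaneous guarantee, independent of $n$ and $k$, for the client costs in these models.

We borrow several ideas. Pruning to scales at which one quantity grows and another shrinks geometrically comes from work on buy-at-bulk network design, in particular the simultaneous approximation of Goel and Post \cite{GP}. That spare capacity limits the number of reassignments is familiar from online matching \cite{GKS}. In Section \ref{sec:window}, we round along a path as in capacitated $k$-center \cite{CHK}, and we group clients by the greedy rule of \cite{JKL}.

\section{Preliminaries and Notation}

We are given a set $\C$ of $n$ clients, a finite set $\F$ of locations, and a metric $d$ on $\C\cup\F$. Different elements may be at distance zero. A \emph{committee} is a list $W=(w_1,\dots,w_k)$ of locations, called its \emph{facilities}. It is \emph{distinct} if no location is repeated, and we then treat it as a set.

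A \emph{solution} is a committee together with an assignment of each client to one facility. The clients of a facility form its \emph{cluster}, and their number is its \emph{load}. An \emph{$[L,U]$-solution} has all loads in $[L,U]$, and a \emph{balanced} solution has all loads equal to $s=n/k$. We use the same terms for assignments. In Sections \ref{sec:committee} and \ref{sec:assignment}, $s$ is an integer.

The \emph{cost vector} $x$ of a solution lists the distance $x_i$ from each client $i$ to its facility. The $l$-centrum objective $c_l(x)$ is the sum of the $l$ largest entries of $x$. For a committee $W$, let $c_l(W)$ be the least value of $c_l$ over the balanced assignments to $W$.

We write $x\preceq\alpha y$ if $c_l(x)\le\alpha c_l(y)$ for all $l$. By Fan's dominance theorem \cite[Chapter IV]{Bhatia}, this holds exactly when $N(x)\le\alpha N(y)$ for every monotone symmetric norm $N$, including every $\ell_p$ norm. For $t\ge0$, let
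\[
\nu(x,t)=|\{i:x_i>t\}|,\qquad \ex(x,t)=\sum_i(x_i-t)^+=\int_t^\infty\nu(x,\theta)\,d\theta .
\]
The first part of the next lemma is the formula of Ogryczak and Tamir \cite{OT}.

\begin{lemma}\label{lem:proxy}
(i) We have $c_l(x)=\min_{t\ge0}[\,lt+\ex(x,t)]$, and the minimum is attained at the $l$-th largest entry of $x$.
(ii) If $p,q\ge1$ and $\nu(x,p\theta)\le q\,\nu(y,\theta)$ for all $\theta\ge0$, then $x\preceq pq\,y$.
\end{lemma}
\begin{proof}
For (i), bound each of the $l$ largest entries by $t+(x_i-t)^+$. Nothing is lost when $t$ is the $l$-th largest entry. For (ii), integration gives $\ex(x,pt)\le pq\ex(y,t)$, and we apply (i).
\end{proof}

\begin{lemma}\label{lem:scales}
Let $\gamma\ge2$, and let $E:[0,\infty)\to[0,\infty)$ be nonincreasing, right-continuous and eventually zero. There are scales $0=t_0<\dots<t_J$ with
\[
t_{j+1}\ge\gamma t_j,\qquad E(t_{j+1})\le E(t_j)/2,\qquad E(t_J)=0,
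\]
such that every $t\ge0$ has an index $j$ with $t_j\le\gamma t$ and $E(t_j)\le2E(t)$.
\end{lemma}
\begin{proof}
While $E(t_j)>0$, let $t_{j+1}$ be the least $t\ge\gamma t_j$ with $E(t)\le E(t_j)/2$. We get $t_1>0$ and geometric growth afterwards, so the process stops. For $t\ge t_J$, use index $J$. Now let $t_j\le t<t_{j+1}$. If $E(t)>E(t_j)/2$, use index $j$. Otherwise the minimality of $t_{j+1}$ forces $t<\gamma t_j$. Then $t_{j+1}=\gamma t_j\le\gamma t$ and $E(t_{j+1})\le E(t)$, so index $j+1$ works.
\end{proof}

Given a finite nonempty family $\B$ of solutions, let $E(t)$ be the least value of $\ex(y,t)$ over their cost vectors $y$. The \emph{scales of $\B$} are those given by Lemma \ref{lem:scales} for this function and $\gamma=2$. By the two lemmas, for every cost vector $y$ in the family and every $l$, there is a $j$ with
\begin{equation}\label{eq:scale}
l\,t_j+E(t_j)\le2c_l(y).
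\end{equation}

We also use three standard facts \cite{Schrijver}. An $s$-regular bipartite multigraph is a disjoint union of $s$ perfect matchings (K\H{o}nig's theorem). A flow decomposes into simple cycles and simple paths, with each path running from a vertex of net outflow to a vertex of net inflow. Lastly, suppose that a fractional bipartite assignment obeys integer lower and upper bounds at every vertex. Then, for any linear cost, some integral assignment within its support obeys the same bounds and costs no more. We refer to this last fact as \emph{integrality}.

\section{Simultaneously Approximating All Centrum Objectives with One Committee}\label{sec:committee}

We begin with the case where locations may be repeated and only the committee has to be agreed upon.

\begin{theorem}\label{thm:committee}
Suppose that $k$ divides $n$ and that facilities may share a location. There is a committee $W$ such that $c_l(W)\le14\,c_l(O)$ for every committee $O$ and every $1\le l\le n$.
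\end{theorem}

The idea is to take one optimal solution for each scale and to line up their facilities in $k$ \emph{threads}. Each thread contains one facility from every solution, and it then behaves like a single-facility problem. The following lemma builds the threads.

\begin{lemma}\label{lem:threads}
Let $B_0,\dots,B_J$ be balanced solutions, and let $z^0,\dots,z^J\in\mathbb R_{\ge0}^n$ have sums $e_0,\dots,e_J$. The facilities of each $B_j$ can be numbered $b^j_1,\dots,b^j_k$ so that the following holds. For all $j<J$ and all $r$, some client $i(j,r)$ is assigned to facility number $r$ in both $B_j$ and $B_{j+1}$, and the numbers $\xi^j_r=z^j_{i(j,r)}+z^{j+1}_{i(j,r)}$ satisfy
\[
\sum_{r=1}^k\xi^j_r\le\frac{e_j+e_{j+1}}s .
\]
\end{lemma}
\begin{proof}
Suppose that $B_j$ has been numbered. For each client $i$, draw an edge of weight $z^j_i+z^{j+1}_i$ between its facility in $B_j$ and its facility in $B_{j+1}$. This bipartite multigraph is $s$-regular, so it splits into $s$ perfect matchings. Number $B_{j+1}$ according to the lightest of them, and let $i(j,r)$ be the clients on its edges.
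\end{proof}

Thread $r$ is the sequence $b^0_r,\dots,b^J_r$. Suppose that $t_{j+1}\ge2t_j$, and that $i=i(j,r)$ has cost at most $t_j+z^j_i$ in $B_j$ and at most $t_{j+1}+z^{j+1}_i$ in $B_{j+1}$. The triangle inequality through $i$ then gives
\begin{equation}\label{eq:step}
d(b^j_r,b^{j+1}_r)\le t_j+t_{j+1}+\xi^j_r\le3(t_{j+1}-t_j)+\xi^j_r .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:committee}]
Let $\B$ be the family of all balanced solutions, with scales $t_0,\dots,t_J$. Let $B_j\in\B$ attain $E(t_j)$, let $y^j$ be its cost vector, and put $z^j_i=(y^j_i-t_j)^+$. Thus $e_j=E(t_j)$. Apply Lemma \ref{lem:threads}, and define $\Xi^j_r=\sum_{h=j}^{J-1}\xi^h_r$. Since $e_{h+1}\le e_h/2$,
\[
\sum_r\Xi^j_r\le\frac1s\sum_{h=j}^{J-1}(e_h+e_{h+1})\le\frac{3e_j}s .
\]

For each thread $r$, choose an index $h$ minimizing $3t_h+\Xi^h_r$, and let $w_r=b^h_r$. We bound $d(w_r,b^j_r)$ by summing \eqref{eq:step} and then using the choice of $h$. For $j\ge h$,
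\[
d(w_r,b^j_r)\le3(t_j-t_h)+(\Xi^h_r-\Xi^j_r)\le6(t_j-t_h)\le6t_j .
\]
For $j<h$,
\[
d(w_r,b^j_r)\le3(t_h-t_j)+(\Xi^j_r-\Xi^h_r)\le2(\Xi^j_r-\Xi^h_r)\le2\Xi^j_r .
\]

Let $W=(w_1,\dots,w_k)$. For any $j$, we obtain a balanced assignment to $W$ by giving $w_r$ the cluster of $b^j_r$. A client $i$ of that cluster has cost $x_i\le7t_j+z^j_i+2\Xi^j_r$, and so
\[
\ex(x,7t_j)\le e_j+2s\sum_r\Xi^j_r\le7e_j .
\]
By Lemma \ref{lem:proxy}, $c_l(W)\le7(l\,t_j+E(t_j))$ for all $l$ and $j$. The theorem follows from \eqref{eq:scale}.
\end{proof}

The proof works for any family $\B$ of balanced solutions. For example, an $\alpha$-approximate solution for each separate $l$ yields one committee that is a $14\alpha$-approximation for all $l$.

In an election, the same candidate usually cannot win twice. Repetition can be avoided when the voters are themselves candidates.

\begin{proposition}\label{prop:peers}
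If $k$ divides $n$ and $\C\subseteq\F$, there is a distinct committee $W'$ with $c_l(W')\le42\,c_l(O)$ for every committee $O$ and every $l$.
\end{proposition}
\begin{proof}
If $s=1$, take $W'=\C$. Otherwise take $W$ from Theorem \ref{thm:committee}, and start with any injective map $\phi:\{1,\dots,k\}\to\C$. Let $\theta$ run in decreasing order through the client--facility distances and $0$.

For each $\theta$, fix a balanced assignment to $W$ that minimizes the number $m(\theta)$ of clients with cost above $\theta$. Start with $K=\emptyset$. While there is an $r\notin K$ each of whose clients has cost above $\theta$ or lies in $\phi(K)$, add $r$ to $K$. At the end, $s|K|\le m(\theta)+|K|$. For each $r\notin K$, redefine $\phi(r)$ to be a client of $w_r$ that has cost at most $\theta$ and is not in $\phi(K)$. The map stays injective, and at most $m(\theta)/(s-1)$ indices have $d(w_r,\phi(r))>\theta$. Later rounds use smaller thresholds, so they preserve this bound.

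Let $W'$ be the final image of $\phi$. Take any balanced assignment to $W$, with cost vector $x$. Replacing each $w_r$ by $\phi(r)$ adds at most $u_i=d(w_r,\phi(r))$ to the cost of a client $i$ of $w_r$. We have $\nu(u,\theta)\le\frac s{s-1}m(\theta)\le2\nu(x,\theta)$ at all the listed thresholds, and hence at all $\theta\ge0$. Lemma \ref{lem:proxy} gives $u\preceq2x$, so $c_l(W')\le3c_l(W)$.
\end{proof}

\section{Simultaneously Approximating All Norms with One Assignment}\label{sec:assignment}

In Theorem \ref{thm:committee} the assignment depends on $l$, so Fan's theorem does not extend the guarantee to other norms. We now fix one assignment. We also assume from here on that $|\F|\ge k$ and that \emph{all committees are distinct}, unless we say otherwise. The upper bounds carry over to the model with repetition, by making $k$ copies of each location.

Fix an integer $\Delta$ with $0\le\Delta<s$, and let $\kappa=\min\{k,3s/\Delta\}$. Fractions with denominator zero are read as $\infty$.

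\begin{theorem}\label{thm:upper}
Suppose that $k$ divides $n$. There is an $[s-\Delta,s+\Delta]$-solution whose cost vector $x$ satisfies $x\preceq40\sqrt\kappa\,y$ for the cost vector $y$ of every balanced solution. With $O(\kappa)$ in place of $40\sqrt\kappa$, such a solution can be found in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k$, $s$ and $0\le\Delta<s$ be given, and measure approximation against balanced solutions.
\begin{enumerate}
\item[(a)] Let $m=\min\{k,\lceil s/(2\Delta)\rceil\}$. There is an instance on a line in which every distinct committee loses a factor of at least $\sqrt m/2$ for $c_1$ or for $c_n$, even if each objective uses its own $[s-\Delta,s+\Delta]$-assignment.
\item[(b)] Suppose that $s\ge2$ and $m=\min\{k,\lfloor s/(6\Delta)\rfloor\}\ge1$. There is an instance in which every $[s-\Delta,s+\Delta]$-solution loses a factor of at least $\sqrt m/3$ for $c_1$ or for $c_n$, even if it may repeat locations.
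\end{enumerate}
\end{theorem}

Thus the order $\sqrt\kappa$ is tight for all $k$, $s$ and $\Delta$. Taking $\Delta=0$ also shows that, in general, Theorem \ref{thm:committee} needs both repetition and the freedom to change the assignment.

To prove Theorem \ref{thm:upper}, we first show that a few clients can be moved without disturbing many others.

\begin{lemma}\label{lem:repair}
Let $L\le U$ and $\Delta_-,\Delta_+$ be nonnegative integers. Let $\beta$ be an $[L,U]$-assignment and $\tau$ an $[L-\Delta_-,U+\Delta_+]$-assignment to the same committee. For any $P\subseteq\C$, we can find in polynomial time a set $K\supseteq P$ with
\[
|K|\le|P|\cdot\min\{k,\ 1+L/\Delta_-+U/\Delta_+\}
\]
such that following $\tau$ on $K$ and $\beta$ outside $K$ gives an $[L-\Delta_-,U+\Delta_+]$-assignment.
\end{lemma}
\begin{proof}
Call $K\supseteq P$ \emph{feasible} if its loads are in the required range. The set $K=\C$ is feasible. View each $i\in K$ as an arc from $\beta(i)$ to $\tau(i)$. The load of a facility is its load under $\beta$ plus its \emph{gain}, which is its in-degree minus its out-degree.

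Decompose the arcs into simple cycles, and simple paths from negative to positive gain. Deleting one of these pieces moves loads only towards their values under $\beta$, so it preserves feasibility. We repeat two operations for as long as possible, decomposing anew each time: delete a piece that contains no arc of $P$, or delete a single arc outside $P$ if this preserves feasibility.

At the end there are at most $|P|$ pieces, each with at most $k$ arcs, so $|K|\le k|P|$. Moreover, the positive gains sum to at most $|P|$, and so do the absolute values of the negative gains. Every arc of $K\setminus P$ leaves a facility of load $U+\Delta_+$ or enters one of load $L-\Delta_-$, since otherwise it could be deleted. There are at most $|P|/\Delta_+$ facilities of the first kind, each with at most $U$ outgoing arcs. There are at most $|P|/\Delta_-$ of the second kind, each with at most $L$ incoming arcs. This gives the other bound.
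\end{proof}

For $L=U=s$ and $\Delta_-=\Delta_+=\Delta$, the lemma gives $|K|\le\kappa|P|$. We next combine it with threads. The committee is built from small scales to large ones, and the assignment from large scales to small ones. A parameter $R$ decides which distances are long enough to be worth repairing.

\begin{lemma}\label{lem:glue}
Let $R\ge1$, and let $0=t_0<\dots<t_J$ satisfy $t_{j+1}\ge2t_j$. Let $B_0,\dots,B_J$ be balanced solutions with cost vectors $y^j$, where all entries of $y^J$ are at most $t_J$. Put $z^J=0$ and
\[
z^j_i=\min\{(y^j_i-t_j)^+,\ Rt_{j+1}\}\quad(j<J),\qquad e_j=\sum_iz^j_i,\qquad S_j=\sum_{h\ge j}e_h .
\]
In polynomial time we can find an $[s-\Delta,s+\Delta]$-solution whose cost vector satisfies, for all $j$,
\[
\ex\big(x,(4+3R)t_j\big)\le(5+20\kappa/R)\,S_j .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:threads}. Call step $j$ of thread $r$ \emph{long} if $\xi^j_r\ge Rt_{j+1}$, and \emph{short} otherwise. In a short step neither term of $\xi^j_r$ has been truncated, so \eqref{eq:step} holds. At most $(e_j+e_{j+1})/(sRt_{j+1})$ threads have a long step $j$.

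\medskip\noindent\emph{The committee.}
We build distinct committees $W_j=\{w^j_1,\dots,w^j_k\}$, starting from $w^0_r=b^0_r$. Let $T_j$ be the smallest set that contains every thread whose step $j$ is long and is closed under this rule: if $r\in T_j$ and $w^j_{r'}=b^{j+1}_r$, then $r'\in T_j$. Put
\[
w^{j+1}_r=\begin{cases}b^{j+1}_r&r\in T_j,\\ w^j_r&r\notin T_j.\end{cases}
\]
The rule makes $W_{j+1}$ distinct. If a thread enters $T_j$ through the rule, its old location is taken over and remains in $W_{j+1}$. Hence $|W_j\setminus W_{j+1}|$ is at most the number of threads whose step $j$ is long. Our committee is $W=W_J$.

Let $a^h_w=\xi^h_r$ if $w=w^h_r$ and step $h$ of thread $r$ is short, and let $a^h_w=0$ otherwise. We claim that
\begin{equation}\label{eq:offset}
d(w,b^j_r)\le3t_j+\sum_{h<j}a^h_w\qquad\text{for }w=w^j_r .
\end{equation}
The distance is zero if $j=0$ or $r\in T_{j-1}$. Otherwise $w=w^{j-1}_r$ and step $j-1$ is short, so the claim follows by induction from \eqref{eq:step}.

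\medskip\noindent\emph{The assignment.}
Define a balanced assignment $\beta_j$ to $W$ as follows. If $w^j_r\in W$, it receives the cluster of $b^j_r$. The remaining clusters go to the remaining facilities, one each. For $j<J$, let $P_j$ consist of the clients of these remaining clusters and the clients with $z^j_i=Rt_{j+1}$. Then
\[
|P_j|\le\sum_{h=j}^{J-1}\frac{e_h+e_{h+1}}{Rt_{h+1}}+\frac{e_j}{Rt_{j+1}} .
\]
Since $\sum_{g\le h}t_{g+1}\le2t_{h+1}$, exchanging the order of summation gives
\begin{equation}\label{eq:bad}
\sum_{g=j}^{J-1}t_{g+1}|P_g|\le\frac1R\Big(2\sum_{h=j}^{J-1}(e_h+e_{h+1})+S_j\Big)\le\frac{5S_j}R .
\end{equation}

Start with the assignment $\beta_J$, and put $P_J=K_J=\emptyset$. For $j=J-1,\dots,0$, apply Lemma \ref{lem:repair} with $\beta=\beta_j$, $P=P_j$, and the current assignment as $\tau$. This gives a set $K_j$ with $|K_j|\le\kappa|P_j|$, and a new current assignment with loads in $[s-\Delta,s+\Delta]$.

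Let $g=g(i)$ be the least index with $i\notin K_g$. In the end, client $i$ is assigned to $w=\beta_g(i)$. Since $i\notin P_g$, inequality \eqref{eq:offset} shows that
\[
x_i\le4t_g+z^g_i+\sum_ha^h_w .
\]

\noindent\emph{The cost.}
Fix $j$. We treat the three terms in turn.
\begin{itemize}
\item The term $4t_g$ is at most $4t_j$ when $g\le j$. A client with $g>j$ lies in $K_{g-1}$, so by \eqref{eq:bad} these clients contribute at most $20\kappa S_j/R$ in total.
\item The term $z^g_i$ is at most $Rt_j$ when $g<j$. The clients with $g\ge j$ contribute at most $S_j$ in total.
\item We have $\sum_{h<j}a^h_w\le\sum_{h<j}Rt_{h+1}\le2Rt_j$. Every load is at most $2s$, so the terms with $h\ge j$ contribute at most $2s\sum_{h\ge j}\sum_r\xi^h_r\le4S_j$ in total.
\end{itemize}
Thus each $x_i$ is at most $(4+3R)t_j$ plus a nonnegative remainder, and the remainders sum to at most $(5+20\kappa/R)S_j$.
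\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take the scales of the family of all balanced solutions, and let $B_j$ attain $E(t_j)$. Then $S_j\le2E(t_j)$. Apply Lemma \ref{lem:glue} with $R=4\sqrt\kappa$. Since $\kappa\ge1$, for all $l$ and $j$ we get
\[
c_l(x)\le(4+12\sqrt\kappa)\,l\,t_j+(10+10\sqrt\kappa)E(t_j)\le20\sqrt\kappa\,\big(l\,t_j+E(t_j)\big).
\]
The first statement follows from \eqref{eq:scale}.

For the second, we use a theorem of Cygan and Kociumaka \cite[Theorem 1]{CK}. Given $p$, their polynomial-time algorithm chooses $k$ distinct locations and assigns $p$ clients to them, at most $s$ to each, so that the largest distance used is at most $25$ times the least possible. Run it for $p=1,\dots,n$, and complete each output to a balanced solution arbitrarily.

We may assume that some client--location distance is positive. Let $t_0=0$, let $t_1$ be the smallest such distance, and keep doubling until $t_J$ is at least $50$ times the largest. Let $B_j$ be the computed solution with the fewest costs above $t_j$. Apply Lemma \ref{lem:glue} with $R=1$, so that $c_l(x)\le7l\,t_j+25\kappa S_j$ for all $l$ and $j$.

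Let $y$ be the cost vector of any balanced solution. It serves $n-\nu(y,t_j/25)$ clients within distance $t_j/25$, so $B_j$ has at most $\nu(y,t_j/25)$ costs above $t_j$. Therefore $e_0\le t_1\nu(y,0)\le\ex(y,0)$, and for $j\ge1$,
\[
e_j\le2t_j\,\nu(y,t_j/25)\le100\int_{t_j/50}^{t_j/25}\nu(y,\theta)\,d\theta .
\]
Summing, $S_0\le101\ex(y,0)$ and $S_j\le100\ex(y,t_j/50)$ for $j\ge1$. Let $t$ be the $l$-th largest entry of $y$. If $t=0$, take $j=0$. Otherwise $t\ge t_1$, and we take $j$ with $50t\le t_j\le100t$. In both cases,
\[
c_l(x)\le700\,lt+2525\,\kappa\ex(y,t)\le2525\,\kappa\,c_l(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Place $s$ clients at each point of $\{1,\dots,k+1\}\setminus\{m+1\}$. The locations are $1-\sqrt m$ and $2,\dots,k+1$. Omitting the location $m+1$ gives a balanced solution with total cost $s\sqrt m$. Omitting $1-\sqrt m$ gives one with maximum cost $1$.

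Every load is positive, so a committee that contains $1-\sqrt m$ has maximum cost at least $\sqrt m$. The only other committee is $\{2,\dots,k+1\}$. For $1\le u\le m$, there are $us$ clients and $u-1$ of its facilities at or to the left of $u$. So at least $s-(u-1)\Delta\ge s/2$ clients cross from $u$ to $u+1$, and the total cost is at least $ms/2$.

(b) Take the points $0,\dots,m$ with $d(u,v)=\min\{|u-v|,\sqrt m\}$, and $k-m$ extra points at distance $\sqrt m$ from all other points. Every point is a location. Place $\lfloor s/2\rfloor$ clients at $0$, $\lceil s/2\rceil$ clients at $m$, and $s$ clients at every other point. Sending the clients at $0$ to $m$ gives a balanced solution with total cost at most $s\sqrt m/2$. Sending $\lfloor s/2\rfloor$ clients from each $u<m$ to $u+1$ gives one with maximum cost $1$.

Consider a solution with maximum cost below $\sqrt m$. Every extra point has a facility, so at most $m$ facilities lie in $\{0,\dots,m\}$. They serve exactly the clients there, at distances $|u-v|$. For $0\le u<m$, the total load of the facilities in $\{0,\dots,u\}$ is within $m\Delta\le s/6$ of a multiple of $s$. The number of clients there is $us+\lfloor s/2\rfloor$, which is at least $s/3$ away from every multiple of $s$. So at least $s/6$ clients cross between $u$ and $u+1$, and the total cost is at least $ms/6$.
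\end{proof}

\section{Simultaneous Approximation with Unequal Loads}\label{sec:window}

We now compare against solutions whose loads lie anywhere between two integers $1\le L\le U$, assuming that such a solution exists. We no longer need $k$ to divide $n$. Committees are still distinct. Let $\lambda=U/L$.

\begin{theorem}\label{thm:window}
For every $0<\varepsilon<1$, there is a solution with loads in $[(1-\varepsilon)L-2,(1+\varepsilon)U+2]$ whose cost vector $x$ satisfies $x\preceq O(\lambda^3/\varepsilon^2)\,y$ for the cost vector $y$ of every $[L,U]$-solution.
\end{theorem}

Threads are not available here, because two solutions may serve the same region with different numbers of facilities. The following exchange lemma replaces them.

\begin{lemma}\label{lem:splice}
Take two $[L,U]$-solutions, with committees $W$ and $V$, and let $D\ge0$. Let $P$ be the set of clients whose cost exceeds $D$ in at least one of them. There is an $[L,U]$-solution, with committee $W'$, such that $|W'\setminus W|\le7|P|$ and every client whose cost under $V$ is at most $D$ now has cost at most $27\lambda D$.
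\end{lemma}
\begin{proof}
Move each client whose cost under $V$ exceeds $D$ to its facility in $V$, keeping it in $P$. We claim nothing about the costs of these clients, so this is harmless. Let $H$ be the bipartite graph between $\C$ and $W\cup V$ that joins every client to its facility in $V$, and every client outside $P$ also to its facility in $W$. All its edges have length at most $D$.

\medskip\noindent\emph{A fractional solution close to $W$.}
A \emph{plan} is a nonnegative weighting of the edges of $H$ in which each client has total weight in $[1/U,1/L]$ and each location has total weight at most $1$. The \emph{value} of a weighting on a component of $H$ is the sum of the edge weights there.

Define $f_V$ by giving the edge from each client to its facility in $V$ the reciprocal of that facility's load. This is a plan, with value $|V\cap Q|$ on each component $Q$. Define $f_W$ in the same way from the other solution, but omit the clients of $P$. It fails to be a plan only because these clients have weight zero. Its total value is between $k-|P|$ and $k$.

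In each component $Q$, regard both weightings as flows from a source, through the clients and the locations, to a sink. Orient each edge by the sign of $f_V-f_W$, and decompose this difference into simple cycles and simple paths. Adding any portions of these pieces to $f_W$ keeps the flow on every edge between $f_W$ and $f_V$. Cycles leave the value unchanged, and paths move it towards $|V\cap Q|$. Each piece enters the sink at most once, so adding an amount $\delta$ of it puts at most $\delta$ additional weight on locations outside $W$. We add pieces to $f_W$ in three phases.
\begin{enumerate}
\item Add all pieces that use an edge from the source to a client of $P$. Their total amount is at most $|P|$, and the result is a plan.
\item The value of a component is now an integer, unless the component contains a client of $P$ or the facility in $W$ of such a client. There are at most $2|P|$ such components. In each, add less than one unit of the remaining paths to reach an integer value.
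\item The total value is now an integer within $4|P|$ of $k=\sum_Q|V\cap Q|$. If it is too small, some component has value below $|V\cap Q|$, and we add one unit of its remaining paths. If it is too large, we do the same in a component with value above $|V\cap Q|$. Repeat until the total is $k$.
\end{enumerate}
We obtain a plan $f$ whose values are integers summing to $k$, and which puts weight at most $7|P|$ outside $W$.

\medskip\noindent\emph{Rounding.}
Consider a component $Q$ that contains clients, and let $q$ be its value. Join two facilities of $V\cap Q$ if they are within distance $4D$. This graph is connected, because $Q$ is connected and every client is adjacent to its facility in $V$. The cube of a connected graph has a Hamiltonian path \cite{Karaganis}, so we can order $V\cap Q$ with consecutive facilities at most $12D$ apart.

List the clients of $Q$ cluster by cluster in this order. Lay them out along $[0,q]$ as consecutive intervals whose lengths are their weights in $f$, and cut $[0,q]$ into unit \emph{blocks}. Over all components there are $k$ blocks. Each cluster has length at least $1/\lambda$, so a block overlaps at most $\lambda+2$ clusters. Hence two clients that overlap the same block are within distance $12(\lambda+1)D+2D$.

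Divide the edge weights of each client among the blocks, in proportion to its overlaps with them. This gives a fractional matching between blocks and locations, with weight $1$ at each block and at most $1$ at each location. By integrality, we can match the blocks to distinct locations, at most $7|P|$ of them outside $W$, so that the location of each block is adjacent in $H$ to a client overlapping it. These locations form $W'$.

Client lengths lie in $[1/U,1/L]$, so each block contains between $L$ and $U$ clients, counted fractionally. By integrality again, we can assign every client to a block that it overlaps, with between $L$ and $U$ clients in each block. Every cost is then at most $12(\lambda+1)D+3D\le27\lambda D$.
\end{proof}

Let $m(\theta)$ be the least number of costs above $\theta$ in any $[L,U]$-solution.

\begin{lemma}\label{lem:chain}
There is a committee $W$ such that, for every $\theta\ge0$, some $[L,U]$-assignment to $W$ has at most $44U\,m(\theta)$ costs above $(27\lambda)^2\theta$.
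\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:scales} to the function $m$, with $\gamma=27\lambda$. Let $B_j$ be a solution attaining $m_j=m(t_j)$. Starting with $B_0$, we build $[L,U]$-solutions with committees $W_j$ and at most $m_j$ costs above $\gamma t_j$. To obtain the next one, apply Lemma \ref{lem:splice} to the current solution and $B_{j+1}$, with $D=t_{j+1}\ge\gamma t_j$. This changes at most $7(m_j+m_{j+1})$ facilities.

Let $W=W_J$, so that $|W_j\setminus W|\le21m_j$. Hand the clusters of $W_j\setminus W$ to the facilities of $W\setminus W_j$, one each. The resulting assignment to $W$ has at most $22U\,m_j$ costs above $\gamma t_j$. Given $\theta$, choose $j$ with $t_j\le\gamma\theta$ and $m_j\le2m(\theta)$.
\end{proof}

The factor $U$ in this lemma is too large. We remove it by applying the lemma to a coarser instance, in which loads are $O(\lambda/\varepsilon)$.

\begin{proof}[Proof of Theorem \ref{thm:window}]
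\emph{Grouping the clients.}
Let $\rho_i$ be the least radius for which the closed ball around client $i$ contains at least $L/2$ clients. Scan the clients in nondecreasing order of $\rho_i$, and make $i$ a \emph{site} if no earlier site is within $2\rho_i$ of it. Attach each client $i$ to a nearest site, which is within $2\rho_i$. Any two sites $u,v$ are more than $2\max\{\rho_u,\rho_v\}$ apart. So a site $v$ receives all clients within $\rho_v$ of it, and its number of clients is $n_v\ge L/2$.

At most $2m(\theta)$ clients are farther than $4\theta$ from their sites. To see this, take a solution attaining $m(\theta)$. If a cluster has at least $L/2$ clients of cost at most $\theta$, these clients all have $\rho_i\le2\theta$. In any other cluster, more than half of the clients have cost above $\theta$.

\medskip\noindent\emph{The coarse instance.}
Let $M=\lceil6/\varepsilon\rceil$ and $\eta=L/M$. The coarse instance has the same locations, $\hat n_v=\lceil n_v/\eta\rceil$ clients at each site $v$, and load bounds $\hat L=M$ and $\hat U=\lceil(M+2)\lambda\rceil$. Note that
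\begin{equation}\label{eq:coarse}
n_v\le\eta\,\hat n_v\le(1+2/M)\,n_v .
\end{equation}
An assignment in either instance gives a fractional assignment in the other, by dividing each client of a site among the facilities in the proportions used at that site.

Transfer in this way a solution attaining $m(\theta)$. By \eqref{eq:coarse}, the coarse loads lie in $[\hat L,\hat U]$. At most $3m(\theta)$ original clients have their site farther than $5\theta$ from their facility, and they account for at most $4m(\theta)/\eta$ coarse clients. By integrality, the coarse instance has an $[\hat L,\hat U]$-solution with at most $4m(\theta)/\eta$ costs above $5\theta$.

Let $W$ be the committee that Lemma \ref{lem:chain} gives for the coarse instance. For each $\theta$, take its assignment for the threshold $5\theta$ and transfer it back. By \eqref{eq:coarse}, the loads lie in $[(1-2/M)L,(1+3/M)U]$. Put
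\[
L'=\lfloor(1-\varepsilon/2)L\rfloor,\quad U'=\lceil(1+\varepsilon/2)U\rceil,\quad p=5(27\hat U/\hat L)^2+4,\quad q=176\hat U+2 .
\]
By integrality, for every $\theta$ some $[L',U']$-assignment to $W$ has at most $q\,m(\theta)$ costs above $p\theta$. Here $p=O(\lambda^2)$ and $q=O(\lambda/\varepsilon)$.

\medskip\noindent\emph{One assignment.}
Let $\Delta_-=\lceil\varepsilon L/2\rceil$ and $\Delta_+=\lceil\varepsilon U/2\rceil$. The range $[L'-\Delta_-,U'+\Delta_+]$ is contained in the one in the theorem, and $1+L'/\Delta_-+U'/\Delta_+\le7/\varepsilon$.

Start with any $[L',U']$-assignment to $W$, and let $\delta$ run in decreasing order through the client--location distances and $0$. For each $\delta$, let $\beta$ be an $[L',U']$-assignment to $W$ with the fewest costs above $\delta$, and let $P$ be the set of clients with these costs. Update the current assignment by Lemma \ref{lem:repair}, using it as $\tau$. At most $7|P|/\varepsilon$ costs now exceed $\delta$. Later rounds preserve this, since each client they reassign receives a cost below $\delta$.

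Given $\theta\ge0$, consider the largest listed $\delta\le p\theta$. No distance lies in $(\delta,p\theta]$, so in that round $|P|\le q\,m(\theta)$. The final cost vector therefore satisfies
\[
\nu(x,p\theta)\le\frac{7q}\varepsilon\,m(\theta)\le\frac{7q}\varepsilon\,\nu(y,\theta).
\]
By Lemma \ref{lem:proxy}, $x\preceq(7pq/\varepsilon)\,y$, and $7pq/\varepsilon=O(\lambda^3/\varepsilon^2)$.
\end{proof}

Theorem \ref{thm:lower}, with $s$ and $k$ large, shows that the ratio must grow at least like $1/\sqrt\varepsilon$. It must also grow with $\lambda$.

\begin{proposition}
If $U\ge2L$, there is an instance with $k=3$ in which every solution, whatever its loads, loses a factor of at least $\sqrt\lambda/3$ against the $[L,U]$-solutions for $c_1$ or for $c_n$.
\end{proposition}
\begin{proof}
Place two large groups of $\lfloor U/2\rfloor$ clients at distance $1$ from each other. Far from them, place two small groups of $L$ clients at distance $\sqrt\lambda$ from each other. The locations are these four points. Merging the small groups gives an $[L,U]$-solution with total cost $L\sqrt\lambda=U/\sqrt\lambda$. Merging the large groups gives one with maximum cost $1$. Every committee misses one of the four points, so it has maximum cost at least $\sqrt\lambda$ or total cost at least $\lfloor U/2\rfloor\ge U/3$.
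\end{proof}

\section{Conclusion}

Simultaneous approximation extends beyond a single facility when loads are balanced. With equal loads and repetition allowed, one committee is within a constant factor for all centrum objectives. With a small tolerance in the loads, one committee and one assignment are good for all monotone symmetric norms, by a factor that depends only on the tolerance and on the permitted ratio between loads.

Several questions remain. The best constant in Theorem \ref{thm:committee} is at most $14$, and the single-facility example of \cite{HJA} shows that it is at least $(3+\sqrt5)/2$. Does the factor $3$ hold for every $k$? Can the tight ratio in Theorem \ref{thm:upper} be reached in polynomial time? Finally, for unequal loads we leave a gap between $\Omega(\sqrt{U/L+1/\varepsilon})$ and $O((U/L)^3/\varepsilon^2)$.

\end{document}
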